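\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\Lk}{\mathcal L}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}

\title{Optimal Convergence Rates of the ODE Limit\\ for Online Actor-Critic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online tabular actor-critic algorithm has an ODE limit. Wang and Sirignano proved that it converges at rate $O(1/\log t)$ under a schedule of learning and exploration rates which does not depend on the Markov decision process (MDP). We determine how far any such schedule can improve this bound on the sum of the critic and actor errors. With a nonincreasing exploration rate, every subpolynomial rate is attainable, but a schedule which converges on all MDPs has a polynomial rate on no MDP with unique optimal actions. In contrast, a single schedule which explores in short bursts has a polynomial rate on every MDP. For regular functions $\eps_1\le\eps_2\le\cdots$, the error can be made $O(\eps_n(t))$ on all $n$-state MDPs, for all $n$ simultaneously, if and only if $\int_0^\infty\eps_1^2\eps_2\cdots\eps_n\,dt=\infty$ for every $n$. In particular, the rates $t^{-\kappa_n}$ are attainable if and only if $\kappa_1+\sum_{n\ge1}\kappa_n\le1$. The lower bound covers all measurable schedules. The matching construction uses an unbounded learning rate, and an ordinary polynomial learning rate suffices when $2\kappa_1+\sum_{n\ge1}\kappa_n\le1$. The separation between monotone and burst exploration also holds, almost surely, for the sampled algorithm with decreasing step sizes.
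\end{abstract}

\section{Introduction}

An online actor-critic algorithm trains a policy (the actor) together with an estimate of its value function (the critic). As the actor becomes deterministic, the critic stops receiving data about most states and actions. The usual remedy is to choose a uniformly random action with a small probability, called the exploration rate. If the critic evaluates the policy which generates its data, this remedy also biases the critic, so the exploration rate must eventually become small.

Wang and Sirignano \cite{WS} derived the ODE limit of such an algorithm with a tabular softmax actor. For the learning rate $1/(1+t)$ and the exploration rate $1/(1+\log^2(1+t))$, they proved that the critic error is $O(1/\log^2t)$ and the actor error is $O(1/\log t)$. Their schedule is \emph{universal}: it uses no information about the MDP, not even the number of states. They attribute the logarithmic rates to their choice of exploration rate. This leaves open which rates a universal schedule can have.

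We answer this question with an integral test. The answer has two parts. Among nonincreasing exploration rates, the bound in \cite{WS} can be improved to any rate $t^{-o(1)}$, and to no polynomial rate, even on a one-state MDP. This barrier is caused by monotonicity. We construct an exploration rate which passes through many levels in each unit of time. With the learning rate $(1+t)^{-3/4}$, it gives the error
\[
O\big(t^{-1/(2n(n+1))}\big)\quad\text{on every MDP with $n$ states, for all $n$ at once.}
\]
The exponents for different $n$ must share a fixed budget, as code words do in Kraft's inequality. Exponents of order $1/(n\log^2n)$ are attainable and exponents of order $1/(n\log n)$ are not, although $1/(n+2)$ is attainable when $n$ is known.

\subsection{Related literature}

\paragraph{Policy gradient} With an exact critic, softmax policy gradient converges to the optimum \cite{AKLM}, including under general state weights \cite{LT}. Its rate is $\Theta(1/t)$ \cite{Mei}, with a constant which can be very large \cite{Li}. Lemma \ref{actor} is a version of these facts for an inexact critic. As in \cite{AKLM}, it uses the conservation of the sum of the logits.

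\paragraph{Actor-critic} The closest work is \cite{WS}, whose ODE analysis was carried over to neural networks in \cite{LSW,GSS}. Polynomial rates are known for other algorithms. The natural actor-critic algorithm in \cite{KDRM} uses a polynomially decreasing exploration rate and assumes that every deterministic policy is ergodic. In our terminology, that assumption allows only MDPs of depth one. Under irreducibility alone, \cite{HC} obtains sample complexity $\widetilde O(\epsilon^{-2})$ with an off-policy critic and a fixed behaviour policy. For stochastic games, \cite{DL} bounds a time-averaged regret by a power of time whose exponent depends on the number of exploratory choices needed to reach a state and action. In \cite{HC,DL} the critic evaluates the actor's policy, so exploration does not bias its target. Our lower bound concerns the algorithm of \cite{WS} and does not apply to these methods.

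\paragraph{Exploration} Vanishing exploration for on-policy learning goes back at least to \cite{SJLS}. The trade-off between exploration and exploitation is quantified for Q-learning in \cite{NC}. Combination locks are the standard hard examples for undirected exploration; see, for example, \cite{Dann}. The idea of mixing several intensities of randomization is also known. It appears in heavy-tailed mutation rates for evolutionary algorithms \cite{Doerr}, and in reinforcement learning as parallel actors with different exploration rates \cite{Horgan} and as exploration with random durations \cite{Dabney}. To our knowledge, the characterization of the attainable rates, the mixture which attains them, and the separation from monotone schedules are new.

\section{Actor-Critic Algorithms}

Let $\M=(\X,\A,p,\mu,r,\gamma)$ be an MDP with $n=|\X|$ states, $K=|\A|\ge2$ actions, transition kernel $p$, initial distribution $\mu$, reward $r$ and discount factor $\gamma\in(0,1)$. We write $\xi=(x,a)$. A \emph{table} is a real function on $\X\times\A$, and $\|\cdot\|$ is the maximum norm. For a policy $f$ and a table $Q$, set
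\[
P^fQ(\xi)=\sum_{z,b}p(z|\xi)f(z,b)Q(z,b),\qquad \T^fQ=r+\gamma P^fQ.
\]
The action-value function $Q^f$ is the fixed point of $\T^f$. Let $V^f(x)=\sum_af(x,a)Q^f(x,a)$, $A^f=Q^f-V^f$ and $J(f)=\sum_x\mu(x)V^f(x)$. The visiting measure is $\nu^f(x)=\sum_{j\ge0}\gamma^j\mathbf P(x_j=x)$, where $x_0\sim\mu$ and actions are drawn from $f$. The stationary distribution of $P^f$ on $\X\times\A$ is $\pi^f$. The optimal values are $Q^*,V^*,J^*$, and the gaps are $\Delta(x,a)=V^*(x)-Q^*(x,a)\ge0$.

A \emph{schedule} is a pair of measurable functions on $[0,\infty)$: a locally bounded learning rate $\zeta_t\ge0$ and an exploration rate $\eta_t\in[0,1]$. Given parameters $\theta$ and an exploration rate $\eta$, the actor and the exploration policy are
\[
f(x,a)=\frac{e^{\theta(x,a)}}{\sum_be^{\theta(x,b)}},\qquad g(x,a)=\frac{\eta}{K}+(1-\eta)f(x,a).
\]

The algorithm of \cite{WS} runs two chains. Take step sizes $h_\ell$ and times $t_\ell=h_0+\dots+h_{\ell-1}$, and form $f_\ell,g_\ell$ from $\theta_\ell$ and $\eta_{t_\ell}$. The critic's chain moves from $\xi_\ell$ to $\xi_{\ell+1}=(x_{\ell+1},a_{\ell+1})$ according to $P^{g_\ell}$. The actor's chain $\tilde\xi_\ell$ uses the policy $f_\ell$ and the kernel $\gamma p+(1-\gamma)\mu$. For a constant $\alpha>0$, the updates are
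\begin{equation}\label{alg}
\begin{aligned}
Q_{\ell+1}(\xi)&=Q_\ell(\xi)+\alpha h_\ell\one_{\{\xi_\ell=\xi\}}\Big(r(\xi)+\gamma\sum_bg_\ell(x_{\ell+1},b)Q_\ell(x_{\ell+1},b)-Q_\ell(\xi)\Big),\\
\theta_{\ell+1}&=\theta_\ell+h_\ell\zeta_{t_\ell}Q_\ell(\tilde\xi_\ell)\nabla_\theta\log f_\ell(\tilde\xi_\ell).
\end{aligned}
\end{equation}
The limit equations obtained in \cite{WS} for $h_\ell=1/N$ and $N\to\infty$ are
\begin{equation}\label{ode}
\begin{aligned}
\frac{dQ_t}{dt}(\xi)&=\alpha\pi_t(\xi)\big(\T^{g_t}Q_t-Q_t\big)(\xi),\\
\frac{d\theta_t}{dt}(x,a)&=\zeta_t\nu_t(x)f_t(x,a)A_t(x,a),\qquad A_t(x,a)=Q_t(x,a)-\sum_bf_t(x,b)Q_t(x,b).
\end{aligned}
\end{equation}
Here $\pi_t=\pi^{g_t}$ and $\nu_t=\nu^{f_t}$, and a constant factor $1-\gamma$ has been absorbed into $\zeta$. We study \eqref{ode} under an arbitrary schedule. Define
\[
\tau_t=\int_0^t\zeta_s\,ds,\qquad Y_t=J^*-J(f_t),\qquad E_t=\|Q_t-Q^{f_t}\|+Y_t.
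\]
Thus $E_t$ is the sum of the two errors bounded in \cite{WS}.

\paragraph{Challenges for mathematical analysis:} The lower bound must cover schedules with no monotonicity and no separation of time scales, for which the critic need not follow any equilibrium. For the upper bound, a large MDP needs a high exploration rate so that its remote states are reached. A small MDP, run under the same schedule, must remain accurate at all times, including those at which the exploration rate is high.

\paragraph{Overview of the proof:} Suppose that suboptimal actions are played with probability about $\omega$. A pair which can only be reached by $j$ such actions is updated at rate $\omega^j$ and receives bias at rate $\omega^{j+1}$. Its error is therefore roughly the ratio of the time averages of $\omega^{j+1}$ and $\omega^j$. The product of these ratios telescopes. Since every pair needs an infinite amount of updating, the product cannot be integrable. For the converse, we choose the time spent at each exploration level so that the ratios take prescribed values.

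\section{Main Result}

All MDPs in this paper satisfy the following assumption, which is implied by the hypotheses of the global convergence theorem in \cite{WS}.

\begin{assumption}
The sets $\X$ and $\A$ are finite, $r$ takes values in $[0,1]$, and $\mu(x)>0$ for every $x$. The state chain of the uniform policy is irreducible.
\end{assumption}

Call $\M$ \emph{nondegenerate} if each state has a unique optimal action. In that case let $f^*$ be the optimal policy and put $f^*_\delta=\delta/K+(1-\delta)f^*$. For each $\xi$, the function $\delta\mapsto\pi^{f^*_\delta}(\xi)$ is rational, positive and bounded on $(0,1]$. Hence there is an integer $d(\xi)\ge0$ such that
\begin{equation}\label{depth}
\pi^{f^*_\delta}(\xi)\asymp\delta^{d(\xi)},\qquad 0<\delta\le1,
\end{equation}
where $\asymp$ means that the ratio lies between two positive constants. The \emph{depth} of $\M$ is $d(\M)=\max_\xi d(\xi)$. Some pair has $d(\xi)=0$, and suboptimal pairs have $d(\xi)\ge1$. Lemma \ref{tree} will give $d(\M)\le|\X|$.

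\begin{example}[Combination lock]
The MDP $\Lk_n$ has states $1,\dots,n$, actions $0,1$, uniform $\mu$ and any fixed $\gamma$. Action $0$ has reward $1$ and leads to state $1$. Action $1$ has reward $0$ and leads from $x$ to $x+1$, or from $n$ to $1$. Action $0$ is uniquely optimal, and $\pi^g(x,a)$ is proportional to $g(x,a)\prod_{y<x}g(y,1)$, with normalizing constant in $[1,n]$. Thus $d(\Lk_n)=d((n,1))=n$. The lock also satisfies the aperiodicity and Lipschitz assumptions of \cite{WS}.
\end{example}

A \emph{profile} is a sequence of locally Lipschitz, nonincreasing functions $0<\eps_1\le\eps_2\le\dots\le\frac12$ on $[0,\infty)$, each tending to zero. Define
\[
\Lambda_1=\eps_1,\qquad\Lambda_{n+1}=\Lambda_n\eps_n=\eps_1^2\eps_2\cdots\eps_n.
\]
The profile is \emph{regular} if each ratio $|\eps_n'|/\Lambda_{n+1}$ has a limit in $[0,\infty]$ as $t\to\infty$. This holds when the $\eps_n$ are built from $t$ by arithmetic operations, exponentials and logarithms, because every such function has a limit in $[-\infty,\infty]$ \cite{Hardy}.

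\begin{theorem}[Lower Bound]\label{lower}
Fix a schedule and a profile. For each $n\ge1$, let $\M_n$ be any nondegenerate MDP of depth $n$. Suppose that, for every $n$, a solution of \eqref{ode} on $\M_n$ with $Q_0=0$ satisfies $E_t=O(\eps_n(t))$. Then
\begin{equation}\label{test}
\int_0^\infty\Lambda_n(t)\,dt=\infty\qquad\text{for every }n.
\end{equation}
\end{theorem}

\begin{theorem}[Attainability]\label{upper}
Let a regular profile satisfy \eqref{test}. There is a schedule, depending only on the profile, such that for every $\alpha>0$, every MDP and every initial condition,
\begin{equation}\label{rate}
E_t=O\big(\eps_{|\X|}(t)\big),\qquad\text{and}\qquad E_t=O\big(\eps_{d(\M)}(t)\big)\ \text{ if $\M$ is nondegenerate.}
\end{equation}
\end{theorem}

Taking $\M_n=\Lk_n$ shows that, for a regular profile, \eqref{test} is necessary and sufficient for the first bound in \eqref{rate}. The learning rate in Theorem \ref{upper} consists of rare, tall pulses. The next theorem uses the same exploration rate with an ordinary learning rate.

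\begin{theorem}[Bounded Learning Rates]\label{online}
Let $\eta$ be the exploration rate constructed from a profile in Section \ref{bursts}. Fix $n$ and suppose that
\begin{equation}\label{zeta}
(1/\eps_j)'(t)=O(\zeta_t)\quad(1\le j\le n),\qquad\zeta_t=O(\Lambda_{n+1}(t)).
\end{equation}
Then \eqref{rate} holds for every $\alpha>0$, every MDP with $n$ states and every initial condition.
\end{theorem}

\begin{corollary}[Polynomial Rates]\label{kraft}
Let $\kappa_1\ge\kappa_2\ge\dots>0$. There is a schedule under which $E_t=O(t^{-\kappa_{|\X|}})$ for every MDP and every initial condition if and only if
\[
\kappa_1+\sum_{n\ge1}\kappa_n\le1.
\]
If $2\kappa_1+\sum_{n\ge1}\kappa_n\le1$, one can take $\zeta_t=(1+t)^{\kappa_1-1}$. An example is $\kappa_n=\frac1{2n(n+1)}$ with $\zeta_t=(1+t)^{-3/4}$.
\end{corollary}

\begin{corollary}[Monotone Exploration]\label{monotone}
\leavevmode
\begin{itemize}
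\item[(a)] Suppose that $\eta$ is nonincreasing and that on every lock a solution with $Q_0=0$ has $E_t\to0$. Then no solution on any nondegenerate MDP satisfies $E_t=O(t^{-b})$ for any $b>0$.
\item[(b)] Let $\rho>0$ be nonincreasing, with $t^b\rho(t)\to\infty$ for every $b>0$. There are nonincreasing $\zeta$ and $\eta$ under which $E_t=O(\rho(t))$ for every MDP and every initial condition.
\end{itemize}
\end{corollary}

The difference between the two kinds of exploration persists before the ODE limit is taken. Call an MDP \emph{unichain} if the state chain of every policy has a single recurrent class. The locks are unichain.

\begin{theorem}[Sampled Algorithm]\label{sampled}
Run \eqref{alg} with $\alpha\le1$, dividing each time interval $[k,k+1)$ into $N_k=2(k+1)^8$ equal steps. Let $\widehat E_\ell=\|Q_\ell-Q^{f_\ell}\|+J^*-J(f_\ell)$.
\begin{itemize}
\item[(a)] There is a schedule with $\zeta_t=(1+t)^{-3/4}$ such that, for every $n$ and every unichain MDP with $n$ states, $\widehat E_\ell=O(\ell^{-1/(18n(n+1))})$ almost surely.
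\item[(b)] Let $\zeta$ and $\eta$ be nonincreasing and let $b>0$. Suppose that $\widehat E_\ell=O(\ell^{-b})$ with positive probability on some nondegenerate unichain MDP. Then on every sufficiently large lock, started from $Q_0=0$, the event $\widehat E_\ell\to0$ has probability zero.
\end{itemize}
\end{theorem}

\begin{remark}
Some comments on the scope of these results follow.
\begin{itemize}
\item[(1)] The summability condition is the cost of not knowing $n$. For known $n$, apply Theorem \ref{online} with $\eps_j=\frac12(1+t)^{-1/(n+2)}$ for all $j$ and $\zeta_t=(1+t)^{-(n+1)/(n+2)}$. This gives the exponent $1/(n+2)$ with a monotone schedule.
\item[(2)] The lower bound concerns the two errors together, at all large times. The actor error alone can be made to decay arbitrarily fast by enlarging the pulses in Theorem \ref{upper}. Under the schedule of \cite{WS}, Lemma \ref{actor}(iii) shows that $Y_t$ has exact order $1/\log t$ on every nondegenerate MDP covered by their theorem.
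\item[(3)] We do not know whether a bounded learning rate can attain exponents with $\kappa_1+\sum\kappa_n\le1<2\kappa_1+\sum\kappa_n$.
\item[(4)] As in \cite{WS}, the constants depend on the MDP and the initial condition. The step sizes in Theorem \ref{sampled} have not been optimized. We make no claim for a fixed step size $1/N$, under which the bursts eventually become shorter than one step.
\end{itemize}
\end{remark}

\section{Derivation of the Lower Bound}

The proof of Theorem \ref{lower} has three steps:
\begin{itemize}
\item Compare the stationary distributions of comparable policies.
\item Find the rate at which the actor abandons suboptimal actions.
\item Derive one integral inequality from each MDP and chain these inequalities together.
\end{itemize}

\subsection{A Priori Bounds}

The letters $c,C$ denote positive constants which may change from line to line. They may depend on the MDP, $\alpha$, the schedule, the profile and the initial condition, but not on time. Differential inequalities hold almost everywhere. We use the fact that the maximum of finitely many Lipschitz functions has, at almost every time, the derivative of any function which attains it.

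At a coordinate attaining $\|Q_t\|$, equation \eqref{ode} gives $\frac d{dt}\|Q_t\|\le\alpha\pi_t(\xi)(1-(1-\gamma)\|Q_t\|)$. Therefore
\begin{equation}\label{apriori}
\|Q_t\|\le C,\qquad\|Q_t'\|\le C,\qquad\|\theta_t'\|+\|(\log f_t)'\|\le C\zeta_t.
\end{equation}
The vector field is measurable in time and locally Lipschitz in $(Q,\theta)$, so \eqref{ode} has a unique global, locally Lipschitz solution.

The performance difference lemma \cite{KL} states that
\begin{equation}\label{pdl}
V^{\bar f}-V^f=\sum_{j\ge0}\gamma^j\bar P^{\,j}w,\qquad w(x)=\sum_a\bar f(x,a)A^f(x,a),
\end{equation}
where $\bar P$ is the state transition matrix of the policy $\bar f$. In particular, $Y_t=\sum_{x,a}\nu_t(x)f_t(x,a)\Delta(x,a)$. Since $\mu(x)\le\nu_t(x)\le1/(1-\gamma)$, it follows that
\begin{equation}\label{gap}
Y_t\asymp\sum_{\xi:\,\Delta(\xi)>0}f_t(\xi),\qquad\|Q^*-Q^{f_t}\|+\|\T^{f_t}Q^*-Q^*\|\le CY_t.
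\end{equation}

\begin{lemma}\label{tree}
Let $g,\bar g$ be positive policies on an $n$-state MDP. If $g\le u\bar g$ and $\bar g\le vg$ entrywise for numbers $u,v$, then $\pi^g\le u^nv^{n-1}\pi^{\bar g}$.
\end{lemma}

\begin{proof}
By the Markov chain tree theorem \cite{AT}, $\pi^g(x,a)=g(x,a)w_x(g)/\sum_yw_y(g)$. Here $w_x(g)$ is the sum, over spanning trees of $\X$ directed towards $x$, of the product of the $n-1$ transition probabilities on the edges. These probabilities are nonnegative linear functions of $g$. Hence $w_x(g)\le u^{n-1}w_x(\bar g)$ and $w_y(\bar g)\le v^{n-1}w_y(g)$.
\end{proof}

Taking $g$ uniform shows that $\bar g\ge\delta/K$ implies $\pi^{\bar g}\ge c\delta^n$. This proves $d(\M)\le n$.

\subsection{Evolution of the Actor}

\begin{lemma}\label{actor}
Suppose that $\tau_t\to\infty$, and that $A_t$ converges to a table $A^\infty$ as $t\to\infty$ within the set $\{t:\zeta_t>0\}$.
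\begin{itemize}
\item[(i)] $A^\infty\le0$.
\item[(ii)] If $A^\infty(x,a)<0$, then $f_t(x,a)\le C(1+\tau_t)^{-1/K}$.
\item[(iii)] If $A^\infty(x,a)<0$ for all actions $a$ other than some $a^*$, then $f_t(x,a)\asymp1/(1+\tau_t)$ for $a\ne a^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x$. Since $\sum_af_t(x,a)A_t(x,a)=0$, the sum $\sum_a\theta_t(x,a)$ is constant. A common shift of the logits does not change the policy, so we may assume that this sum is zero. Define
\[
u_t(a)=e^{-\theta_t(x,a)},\qquad Z_t=\sum_ae^{\theta_t(x,a)}\ge1,\qquad S_t=1+\int_0^t\frac{\zeta_s\nu_s(x)}{Z_s}\,ds.
\]
Then
\begin{equation}\label{u}
u_t'(a)=-A_t(x,a)S_t',\qquad\prod_au_t(a)=1,\qquad f_t(x,a)=\frac1{u_t(a)Z_t}.
\end{equation}
The first identity gives $u_t(a)\le CS_t$. The second then gives $Z_t=\sum_a\prod_{b\ne a}u_t(b)\le CS_t^{K-1}$. Consequently $(S_t^K)'\ge c\zeta_t$, and $S_t\ge c(1+\tau_t)^{1/K}\to\infty$. Since $S_t'$ vanishes when $\zeta_t=0$, integrating the first identity yields
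\[
u_t(a)/S_t\longrightarrow-A^\infty(x,a).
\]
The left side is positive, which proves (i). If $A^\infty(x,a)<0$, then $u_t(a)\asymp S_t$ and $f_t(x,a)\le C/S_t$, which proves (ii). In case (iii), $1/u_t(a^*)=\prod_{a\ne a^*}u_t(a)\asymp S_t^{K-1}$. Therefore $Z_t\asymp S_t^{K-1}$ and $S_t^K\asymp1+\tau_t$. The last identity in \eqref{u} gives $f_t(x,a)\asymp S_t^{-K}$ for $a\ne a^*$.
\end{proof}

\subsection{Identification of the Integral Test}

Define the effective exploration rate
\[
\omega_t=\max\Big\{\eta_t,\frac1{1+\tau_t}\Big\}.
\]
It depends only on the schedule, so inequalities for $\omega$ obtained from different MDPs can be combined.

\begin{lemma}\label{moments}
Suppose that $E_t\to0$ for a solution on a nondegenerate MDP. Let $\xi$ be a pair and let $j=d(\xi)$.
\begin{itemize}
\item[(i)] $\pi_t(\xi)\asymp\omega_t^j$.
\item[(ii)] $\int_0^T\omega_t^{j+1}dt\le C+C\int_0^T\omega_t^jE_t\,dt$ for all $T$.
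\item[(iii)] If $Q_0=0$, then $\int_0^\infty\omega_t^j\,dt=\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\tau$ were bounded, then $\theta$ would be bounded and $Y_t$ would stay away from zero. So $\tau_t\to\infty$. By \eqref{gap}, $f_t\to f^*$ and $Q_t\to Q^*$, and hence $A_t\to-\Delta$. Lemma \ref{actor}(iii) gives $f_t\asymp1/(1+\tau_t)$ on suboptimal pairs, while $f_t\asymp1$ on optimal pairs. Since $\max\{\eta_t,f_t\}/K\le g_t\le\eta_t+f_t$, we obtain $g_t\asymp f^*_{\omega_t}$ entrywise. Now (i) follows from Lemma \ref{tree} and \eqref{depth}.

Let $D_t=Q^*-Q_t$. Then $\|D_t\|\le CE_t$ by \eqref{gap}, and
\begin{equation}\label{D}
D_t'(\xi)=\alpha\pi_t(\xi)\big(\gamma P^{g_t}\Delta+\gamma P^{g_t}D_t-D_t\big)(\xi).
\end{equation}
Every state has a suboptimal action, so $P^{g_t}\Delta\ge c\omega_t$. Thus $D_t'(\xi)\ge c\omega_t^{j+1}-C\omega_t^jE_t$. Integrating and using the boundedness of $D$ proves (ii).

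By nondegeneracy, $r$ is not identically zero. Irreducibility then gives $Q^*>0$. If $Q_0=0$, the linear system \eqref{D} has a positive initial value, nonnegative forcing and nonnegative off-diagonal coefficients. Hence $D_t\ge0$ and $D_t'(\xi)\ge-C\omega_t^jD_t(\xi)$. It follows that
\[
D_t(\xi)\ge Q^*(\xi)\exp\Big(-C\int_0^t\omega_s^j\,ds\Big).
\]
The left side tends to zero, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We show by induction on $n$ that there are constants $C_n$ with
\begin{equation}\label{induction}
\int_0^T\omega_t^n\,dt\le C_n+C_n\int_0^T\Lambda_n(t)\,dt\qquad\text{for all }T.
\end{equation}
For $n=1$, apply Lemma \ref{moments}(ii) to a pair of $\M_1$ with $d(\xi)=0$.

Assume \eqref{induction} for $n$. For $0<s<\eps_n(0)$, the set $\{t\le T:\eps_n(t)>s\}$ is an interval starting at $0$. Apply \eqref{induction} on this interval and integrate over $s$. This gives
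\[
\int_0^T\omega_t^n\eps_n(t)\,dt\le C_n\eps_n(0)+C_n\int_0^T\Lambda_{n+1}(t)\,dt.
\]
Lemma \ref{moments}(ii), applied to a pair of $\M_n$ with $d(\xi)=n$, now gives \eqref{induction} for $n+1$.

By Lemma \ref{moments}(iii) for that same pair, the left side of \eqref{induction} diverges as $T\to\infty$. This proves \eqref{test}.
\end{proof}

\section{Convergence of the Limit ODEs under Burst Exploration}

\subsection{Construction of the exploration rate}\label{bursts}

Fix a profile and set $\lambda_j=\Lambda_j/\eps_j^{\,j}$. The function $\Lambda_j$ is a product of $j$ factors, each at most $\eps_j$, so $\lambda_j\le1$. For each integer $k\ge0$, choose disjoint intervals $I_{k,1},\dots,I_{k,k}$ in $[k+\frac12,k+1)$ and define $\eta$ by
\begin{equation}\label{eta}
|I_{k,j}|=2^{-j-1}\lambda_j(k),\qquad
\eta_t=\begin{cases}\eps_j(k),&t\in I_{k,j},\\ \eps_1(k),&\text{at all other }t\in[k,k+1).\end{cases}
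\end{equation}
These lengths are chosen so that, for $j>m$,
\begin{equation}\label{balance}
\lambda_j\eps_j^{m+1}=\Lambda_{m+1}\prod_{i=m+1}^{j-1}\frac{\eps_i}{\eps_j}\le\Lambda_{m+1}=\lambda_m\eps_m^{m+1}.
\end{equation}
In words, a burst intended for a deeper pair adds no more bias at depth $m$ than the burst intended for depth $m$.

Throughout this section, $\eta$ is given by \eqref{eta} and $\zeta$ is bounded on $\bigcup_k[k+\frac12,k+1)$. For a given solution, we call an integer $m$ \emph{admissible} in either of two cases:
\begin{itemize}
\item $m=|\X|$;
\item $\M$ is nondegenerate, $Y_t=O(\eps_1(t))$ and $m=d(\M)$.
\end{itemize}

\begin{lemma}\label{block}
If $m$ is admissible, then for all large $k$ and every $\xi$,
\begin{align}
\int_k^{k+1}\min_{\xi'}\pi_t(\xi')\,dt&\ge c\Lambda_m(k),\label{coverage}\\
\int_k^{k+1}\pi_t(\xi)\eta_t\,dt&\le C\eps_m(k)\int_k^{k+1}\pi_t(\xi)\,dt.\label{bias}
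\end{align}
\end{lemma}

\begin{proof}
In this proof, $\eps_j,\lambda_j,\Lambda_j$ are evaluated at $k$. Let $q(\delta)$ be the stationary probability of $\xi$ under the policy $g^\delta=\delta/K+(1-\delta)f_{k+1}$. We claim that
\begin{equation}\label{growth}
q(\delta')\le C(\delta'/\delta)^mq(\delta),\qquad\eps_1\le\delta\le\delta'\le\tfrac12.
\end{equation}
If $m=|\X|$, this follows from Lemma \ref{tree}, because $g^{\delta'}\le(\delta'/\delta)g^\delta$ and $g^\delta\le2g^{\delta'}$. In the second admissible case, \eqref{gap} gives $f_{k+1}\le C\eps_1\le C\delta$ on suboptimal pairs. Thus $g^\delta\asymp f^*_\delta$ for large $k$, and $q(\delta)\asymp\delta^{d(\xi)}$ with $d(\xi)\le m$. This proves the claim. Since $q(\frac12)\ge c$ by Lemma \ref{tree}, the claim also gives $q(\delta)\ge c\delta^m$.

By \eqref{apriori}, $f_t\asymp f_{k+1}$ on $[k+\frac12,k+1]$. Hence $\pi_t(\xi)\asymp q(\eps_j)$ on $I_{k,j}$, with constants independent of $j$ and $k$. The interval $I_{k,m}$ therefore contributes at least $c\lambda_m\eps_m^m=c\Lambda_m$ to \eqref{coverage}.

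For \eqref{bias}, note that $\eta_t\le\eps_m$ outside the intervals $I_{k,j}$ with $j>m$. By \eqref{growth} and \eqref{balance}, those intervals contribute at most
\[
C\sum_{j>m}2^{-j}\lambda_j\eps_jq(\eps_j)
\le C\frac{q(\eps_m)}{\eps_m^m}\sum_{j>m}2^{-j}\lambda_j\eps_j^{m+1}
\le C\eps_m\lambda_mq(\eps_m)
\le C\eps_m\int_{I_{k,m}}\pi_t(\xi)\,dt.\qedhere
\]
\end{proof}

\subsection{Critic convergence}

The next lemma compares the critic with a reference table $R_t$. We will use it with $R_t=Q^{f_t}$ and with $R_t=Q^*$.

\begin{lemma}\label{critic}
Let $m$ be admissible and suppose that
\begin{equation}\label{slow}
|\eps_m'|=o(\Lambda_m\eps_m).
\end{equation}
For every $B$ there are $c,C,k_*$ with the following property. Let $k\ge k_*$ be an integer, let $T\in(k,\infty]$, and let $R_t$ be a locally Lipschitz family of tables on $[k,T)$ with
\[
\|R_t\|\le B,\qquad\|\T^{f_t}R_t-R_t\|\le B\eps_m(t),\qquad\|R_t'\|\le B\Lambda_{m+1}(t).
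\]
Then
\begin{equation}\label{tracking}
\|Q_t-R_t\|\le C\eps_m(t)+C\exp\Big(-c\int_k^t\Lambda_m(s)\,ds\Big),\qquad k\le t<T.
\end{equation}
If $T=\infty$, then $\|Q_t-R_t\|=O(\eps_m(t))$.
\end{lemma}

\begin{proof}
By \eqref{slow}, $\eps_m(\lfloor t\rfloor)\le2\eps_m(t)$ for large $t$. We first replace the exploration bias by its average over each unit interval. Let $b_t=\T^{g_t}Q_t-\T^{f_t}Q_t$, so that $\|b_t\|\le C\eta_t$. For $t\in[i,i+1)$, with $i$ an integer, define
\[
\bar b_t(\xi)=\frac{\int_i^{i+1}\pi_s(\xi)b_s(\xi)\,ds}{\int_i^{i+1}\pi_s(\xi)\,ds},\qquad
\psi_t(\xi)=\alpha\int_i^t\pi_s(\xi)\big(b_s(\xi)-\bar b_s(\xi)\big)\,ds.
\]
The function $\psi$ returns to zero at each integer, so it is Lipschitz. By \eqref{bias}, $\|\bar b_t\|+\|\psi_t\|\le C\eps_m(t)$. The difference $\phi_t=Q_t-R_t-\psi_t$ satisfies
\[
\phi_t'(\xi)=\alpha\pi_t(\xi)\big(\gamma P^{f_t}\phi_t-\phi_t+w_t\big)(\xi)-R_t'(\xi),
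\]
where
\[
w_t=\bar b_t+(\T^{f_t}R_t-R_t)+(\gamma P^{f_t}\psi_t-\psi_t).
\]
Choose $C_1$ with $\|w_t\|\le(1-\gamma)C_1\eps_m(t)$, and put $y_t=(\|\phi_t\|-C_1\eps_m(t))^+$. When $y_t>0$, differentiate at a coordinate attaining $\|\phi_t\|$ and use $\|P^{f_t}\phi_t\|\le\|\phi_t\|$. On the set where $y_t=0$, its derivative vanishes almost everywhere. In both cases,
\begin{equation}\label{y}
y_t'\le-\alpha(1-\gamma)\min_\xi\pi_t(\xi)\,y_t+C_1|\eps_m'(t)|+\|R_t'\|.
\end{equation}
The last two terms are together at most $C_2\Lambda_{m+1}(t)$. By \eqref{coverage}, there is $c_1\in(0,\frac12)$ such that
\[
y_{i+1}\le\big(1-2c_1\Lambda_m(i)\big)y_i+C_2\Lambda_m(i)\eps_m(i)
\]
for integers $i$ with $k\le i<T-1$. By \eqref{slow}, we may choose $k_*$ so that $\eps_m(i+1)\ge(1-c_1\Lambda_m(i))\eps_m(i)$ for $i\ge k_*$. Then $z_i=y_i-(C_2/c_1)\eps_m(i)$ satisfies
\[
z_{i+1}\le\big(1-2c_1\Lambda_m(i)\big)z_i.
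\]
Since $z_k\le C$ and $\Lambda_m$ is nonincreasing, \eqref{tracking} follows at integer times. It extends to the other times because \eqref{y} gives $y_t\le y_{\lfloor t\rfloor}+C_2\eps_m(\lfloor t\rfloor)$.

Finally, \eqref{slow} gives $-(\log\eps_m)'\le c\Lambda_m$ for large $t$. Hence the exponential in \eqref{tracking} is $O(\eps_m(t))$ for fixed $k$.
\end{proof}

\subsection{Actor convergence}

We will use Lemma \ref{actor}(i) in the following way. Suppose that its hypotheses hold with
\begin{equation}\label{limit}
A^\infty(x,a)=r(x,a)+\gamma\sum_zp(z|x,a)V^\infty(z)-V^\infty(x),
\end{equation}
where $V^\infty$ is a limit of value functions of policies. Then $V^\infty\le V^*$. On the other hand, $A^\infty\le0$ says that $V^\infty$ dominates its image under the Bellman optimality operator. Iterating this monotone contraction gives $V^\infty\ge V^*$. Therefore $V^\infty=V^*$ and $A^\infty=-\Delta$.

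\subsubsection{Bounded learning rates}

\begin{proof}[Proof of Theorem \ref{online}]
By \eqref{zeta}, $\zeta$ is bounded and $1+\tau_t\ge c/\eps_1(t)\to\infty$. For $m\le n$ and large $t$ we have $|\eps_m'|\le C\zeta\eps_m^2\le C\Lambda_m\eps_m^2$, so \eqref{slow} holds. The map $f\mapsto Q^f=(I-\gamma P^f)^{-1}r$ is Lipschitz, so $R_t=Q^{f_t}$ satisfies $\|R_t'\|\le C\zeta_t\le C\Lambda_{m+1}(t)$. Lemma \ref{critic} gives
\begin{equation}\label{criticrate}
\|Q_t-Q^{f_t}\|=O(\eps_m(t))\qquad\text{for every admissible }m.
\end{equation}
In particular, $\beta_t:=\|A_t-A^{f_t}\|=O(\eps_n(t))$.

For a policy $f$, let $G(f)$ be the table with entries $f(\xi)A^f(\xi)$. The softmax policy gradient formula \cite{AKLM,WS} is $\partial J/\partial\theta(x,a)=\nu^f(x)G(f)(x,a)$. Writing $G_t=G(f_t)$, we obtain
\begin{equation}\label{ascent}
\frac d{dt}J(f_t)=\zeta_t\sum_{x,a}\nu_t(x)^2G_t(x,a)f_t(x,a)A_t(x,a)\ge\zeta_t\|G_t\|\big(c\|G_t\|-C\beta_t\big).
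\end{equation}

\emph{Step 1: $J(f_t)$ converges.} The error term in \eqref{ascent} need not be integrable, so we use the standard argument for a Lyapunov function with finitely many critical values \cite{Benaim}. Let $\mathcal S$ be the set of policies, not necessarily positive, with $G(f)=0$. If $f\in\mathcal S$, then $V^f$ solves the Bellman equation of any deterministic policy supported by $f$. So $V^f$ and $J(f)$ take finitely many values on $\mathcal S$.

If $J(f_t)$ did not converge, it would cross downwards, at arbitrarily late times, a nontrivial closed interval disjoint from $J(\mathcal S)$. By compactness, $\|G\|$ is bounded away from zero on the policies whose value lies in that interval. Since $\beta_t\to0$, \eqref{ascent} rules out late downward crossings.

\emph{Step 2: $Y_t\to0$.} We first show that $G_t\to0$, following \cite{BT}. Suppose that $\|G_t\|\ge2\delta>0$ at arbitrarily late times. The map $G$ is Lipschitz, so by \eqref{apriori}, $\|G\|$ then stays above $\delta$ while $\tau$ increases by $\delta/C$. By \eqref{ascent}, $J$ increases by at least $c\delta^3$ over each sufficiently late period of this kind. This contradicts Step 1.

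Thus all limit points of $f_t$ belong to $\mathcal S$. The bounded continuous path $V^{f_t}$ has finitely many limit points, so it converges to some $V^\infty$. Then $A_t$ converges to \eqref{limit}, and therefore $V^\infty=V^*$.

\emph{Step 3: the rate.} If all gaps vanish, then $Y_t=0$. Otherwise $Y_t>0$ for all $t$. Since $A^{f_t}\to-\Delta$, \eqref{gap} gives $\|G_t\|\ge cY_t$ for $t\ge t_0$, with $t_0$ large. Take a large constant $L$. Whenever $t\ge t_0$ and $Y_t\ge L\eps_n(t)$, \eqref{ascent} gives $Y_t'\le-c\zeta_tY_t^2$, with $c$ independent of $L$. By \eqref{zeta}, if $L$ is large enough, then at such times
\[
\Big(\frac1{Y_t}-\frac1{L\eps_n(t)}\Big)'\ge\Big(c-\frac CL\Big)\zeta_t\ge0.
\]
Increase $L$ so that the bracket on the left is positive at $t_0$. It can then never become negative, so $Y_t=O(\eps_n(t))$. With \eqref{criticrate}, this proves the first bound in \eqref{rate}.

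If $\M$ is nondegenerate, Lemma \ref{actor}(iii) gives $Y_t\asymp1/(1+\tau_t)=O(\eps_1(t))$. Then $d(\M)$ is admissible, and \eqref{criticrate} gives the second bound.
\end{proof}

\subsubsection{Attaining the lower bound}

The condition $\zeta=O(\Lambda_{n+1})$ lets the critic follow a continuously moving actor. We can dispense with it by moving the actor only after the critic has caught up.

\begin{proof}[Proof of Theorem \ref{upper}]
Since $\int_0^\infty|\eps_m'|<\infty=\int_0^\infty\Lambda_{m+1}$, the limit of $|\eps_m'|/\Lambda_{m+1}$ is zero. Thus \eqref{slow} holds for every $m$. Using \eqref{test}, set $k_0=0$ and choose integers $k_i>k_{i-1}+1$ such that
\[
\eps_i(k_i)\le2^{-i},\qquad\int_{k_{i-1}+1}^{k_i}\Lambda_i(t)\,dt\ge i^2.
\]
For $i\ge1$, the $i$-th \emph{pulse} is the interval $[k_i,s_i)$, where $s_i=k_i+2^{-i}$. Let $\zeta$ be constant on this interval, with integral $\eps_1(k_{i+1}+1)^{-i}$. Let $\zeta=0$ outside the pulses, and let $\eta$ be given by \eqref{eta}. Then $\tau_t\to\infty$, and $\zeta$ vanishes on every interval $[k+\frac12,k+1)$.

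Consider any MDP with $n$ states and write $f^{(i)}=f_{k_i}$. The actor is constant on $[k_{i-1}+1,k_i]$. Apply Lemma \ref{critic} there, with $m=n$ and $R_t=Q^{f^{(i)}}$. For $i\ge n$ we have $\eps_n\le\eps_i$ and $\Lambda_n\ge\Lambda_i$. So for large $i$,
\[
\|Q_{k_i}-Q^{f^{(i)}}\|\le C2^{-i}+Ce^{-ci^2}\le C2^{-i}.
\]
Since $\|Q_t'\|\le C$, it follows that
\begin{equation}\label{pulse}
\|Q_t-Q^{f^{(i)}}\|\le C2^{-i},\qquad k_i\le t\le s_i.
\end{equation}

Let $v_t(x)=\sum_af_t(x,a)Q_t(x,a)$. Differentiating the softmax gives
\[
v_t'(x)=\zeta_t\nu_t(x)\sum_af_t(x,a)^2A_t(x,a)^2+\sum_af_t(x,a)Q_t'(x,a)\ge-C,
\]
whatever the height of the pulse. Put $w_i(x)=\sum_af^{(i+1)}(x,a)A^{f^{(i)}}(x,a)$. Since $f_{s_i}=f^{(i+1)}$, \eqref{pulse} shows that $v_{k_i}$ and $v_{s_i}$ are within $C2^{-i}$ of $V^{f^{(i)}}$ and $V^{f^{(i)}}+w_i$, respectively. Hence, on the $i$-th pulse,
\[
V^{f^{(i)}}-C2^{-i}\le v_t\le V^{f^{(i)}}+w_i+C2^{-i}.
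\]
In particular, $w_i\ge-C2^{-i}$. Using this in the terms $j\ge1$ of \eqref{pdl} gives $V^{f^{(i+1)}}\ge V^{f^{(i)}}+w_i-C2^{-i}$. Therefore
\begin{equation}\label{sandwich}
V^{f^{(i)}}-C2^{-i}\le v_t\le V^{f^{(i+1)}}+C2^{-i},\qquad k_i\le t\le s_i.
\end{equation}

The bounded sequence $V^{f^{(i)}}$ is thus nondecreasing up to summable errors, and it converges to some $V^\infty$. By \eqref{pulse} and \eqref{sandwich}, $A_t=Q_t-v_t$ converges to \eqref{limit} along the pulses. Hence $A^\infty=-\Delta$. Lemma \ref{actor}(ii) and \eqref{gap} give $Y_t\le C(1+\tau_t)^{-1/K}$. For $i\ge K$ and $k_i+1\le t\le k_{i+1}+1$,
\[
\tau_t\ge\eps_1(k_{i+1}+1)^{-i}\ge\eps_1(t)^{-K}.
\]
We conclude that $Y_t=O(\eps_1(t))$.

Now $m=n$ is admissible, and so is $m=d(\M)$ if $\M$ is nondegenerate. By \eqref{gap}, Lemma \ref{critic} applies with $R_t=Q^*$ and $T=\infty$. It gives $\|Q_t-Q^*\|=O(\eps_m(t))$. Since $E_t\le\|Q_t-Q^*\|+CY_t$, this proves \eqref{rate}.
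\end{proof}

\section*{Appendix}
\appendix

\section{Proof of Corollaries \ref{kraft} and \ref{monotone}}

\begin{proof}[Proof of Corollary \ref{kraft}]
The profile $\eps_n(t)=\frac12(1+t)^{-\kappa_n}$ is regular, and
\[
\Lambda_{n+1}(t)\asymp(1+t)^{-\kappa_1-(\kappa_1+\dots+\kappa_n)}.
\]
Thus \eqref{test} is equivalent to $\kappa_1+\sum_n\kappa_n\le1$. Apply Theorem \ref{lower} to the locks, and Theorem \ref{upper} for the converse. If $2\kappa_1+\sum_n\kappa_n\le1$, then $\zeta_t=(1+t)^{\kappa_1-1}$ satisfies \eqref{zeta} for every $n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{monotone}]
(a) Suppose that $E_t=O(t^{-b})$ on a nondegenerate MDP. We may assume $b<1$. Since $\omega$ is nonincreasing, Lemma \ref{moments}(ii) with $j=0$ gives
\begin{equation}\label{omega}
T\omega_T\le\int_0^T\omega_t\,dt\le C+CT^{1-b}.
\end{equation}
So $\omega^n$ is integrable for $n>1/b$. This contradicts Lemma \ref{moments}(iii) on $\Lk_n$.

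(b) Replace $\rho$ by $\min\{\rho,1/(2\log(e+t))\}$, and define
\[
C_b=\sup_{s\ge0}\frac{(1+s)^{-b}}{\rho(s)}<\infty,\qquad H(t)=\inf_{0<b\le1}C_b(1+t)^b.
\]
The function $H$ is concave and nondecreasing. It satisfies $H\ge1/\rho$, and $H=O(t^b)$ for every $b>0$. It is Lipschitz because it is concave and $H(0)\le H(t)\le H(0)(1+t)$. Take $\eps_n=1/H$ for all $n$, and let $\zeta$ be the right derivative of $H$. Then $\zeta_t\le H(t)/t=O(H(t)^{-n-1})$, so \eqref{zeta} holds for every $n$. Both $\zeta$ and the exploration rate \eqref{eta}, which is now $1/H(\lfloor t\rfloor)$, are nonincreasing. Theorem \ref{online} gives $E_t=O(1/H(t))=O(\rho(t))$.
\end{proof}

\section{Proof of Theorem \ref{sampled}}

Call a locally Lipschitz path $(Q_t,\theta_t)$, with $Q$ bounded, an \emph{approximate solution} if it satisfies \eqref{ode} after two modifications. A term $O((1+t)^{-2})$ is added to the critic equation. Also, $A_t$ is changed by $O((1+t)^{-2})$, in such a way that $\sum_af_t(x,a)A_t(x,a)=0$ still holds.

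The following results remain valid for approximate solutions.
\begin{itemize}
\item Lemma \ref{actor}. Its proof uses only the actor equation, the boundedness of $A_t$ and this zero-mean identity.
\item Lemma \ref{moments}(i) and (ii). The additional term in \eqref{D} is integrable.
\item Theorem \ref{online}, provided that $\Lambda_{n+1}(t)\ge c(1+t)^{-2}$. The first modification adds $O(\Lambda_{m+1})$ to the right side of \eqref{y}, and the second adds $O(\eps_n)$ to $\beta_t$. Nothing else changes.
\end{itemize}
The next lemma uses the Poisson equation method of \cite{BMP,WS}.

\begin{lemma}\label{fluct}
Consider a unichain MDP and the step sizes of Theorem \ref{sampled}. Suppose that $\zeta$ is bounded and that $(\zeta,\eta)$ has total variation $O(k)$ on $[k,k+1]$. Almost surely, there is an approximate solution which is within $O((1+t)^{-2})$ of $(Q_\ell,\theta_\ell)$ for $t\in[t_\ell,t_{\ell+1})$. Its schedule equals $((1-\gamma)\zeta_{t_\ell},\eta_{t_\ell})$ on this interval. Moreover, $\sum_\ell h_\ell(\one_{\{\xi_\ell=\xi\}}-\pi^{g_\ell}(\xi))$ converges almost surely for each $\xi$.
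\end{lemma}

\begin{proof}
Since $\alpha h_\ell\le\frac12$, we have $\|Q_\ell\|\le\max\{\|Q_0\|,1/(1-\gamma)\}$. Hence the increments of $z_\ell=(Q_\ell,\theta_\ell)$ are $O(h_\ell)$.

Fix a probability vector $u$. For every policy $g$, the matrix $W_g=I-P^g+\one u^\top$ is invertible. Indeed, if $W_gw=0$, then applying $\pi^g$ gives $u^\top w=0$. So $P^gw=w$, which makes $w$ constant by the unichain property, and hence zero. By compactness, $W_g^{-1}$ is bounded and Lipschitz in $g$, and so is $\pi^g=u^\top W_g^{-1}$. For a table $H$, the table $w=W_g^{-1}H$ solves the Poisson equation $w-P^gw=H-\pi^gH$. The same statements hold for the actor's chain, whose unique stationary distribution is $(1-\gamma)\nu^f(x)f(x,a)$.

Write $z_{\ell+1}=z_\ell+h_\ell(F_\ell+U_\ell)$, where $F_\ell$ is the right side of \eqref{ode} at $z_\ell$ for the stated schedule. Each critic coordinate of $U_\ell$ is a bounded martingale difference plus a term $H_\ell(\xi_\ell)-\pi^{g_\ell}H_\ell$. Here $H_\ell$ is a bounded Lipschitz function of $(Q_\ell,f_\ell,\zeta_{t_\ell},\eta_{t_\ell})$. With $w_\ell=W_{g_\ell}^{-1}H_\ell$, this term equals
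\[
\big[w_\ell(\xi_{\ell+1})-P^{g_\ell}w_\ell(\xi_\ell)\big]+\big[w_\ell(\xi_\ell)-w_{\ell+1}(\xi_{\ell+1})\big]+\big[w_{\ell+1}-w_\ell\big](\xi_{\ell+1}).
\]
The first bracket is a bounded martingale difference and the second telescopes. The absolute values of the third sum to $O(k)$ over the steps in $[k,k+1)$. The actor coordinates, and the indicator in the last assertion, have the same decomposition.

By the maximal Azuma--Hoeffding inequality, the partial sums of the martingale terms within $[k,k+1)$ exceed $N_kk^{-3}$ in absolute value with probability at most $2\exp(-cN_kk^{-6})\le2e^{-ck^2}$. By the Borel--Cantelli lemma, the partial sums of $h_\ell U_\ell$ within $[k,k+1)$ are almost surely $O(k^{-3})$. Thus $\sum_{j\ge\ell}h_jU_j$ converges and is $O((1+t_\ell)^{-2})$. The last assertion follows in the same way.

Let $\bar z_t$ interpolate linearly the values $z_\ell+\sum_{j\ge\ell}h_jU_j$ at the times $t_\ell$. On $(t_\ell,t_{\ell+1})$, we have $\bar z_t'=F_\ell$ and $\bar z_t-z_\ell=O((1+t)^{-2})$. Lipschitz continuity gives the modified critic equation. Let $\bar f_t,\bar\nu_t$ be the policy and visiting measure of $\bar z_t$. The actor equation holds with $A_t$ replaced by $A_\ell\nu^{f_\ell}f_\ell/(\bar\nu_t\bar f_t)$, where $A_\ell$ is computed from $z_\ell$. This table has mean zero under $\bar f_t$. It is within $O((1+t)^{-2})$ of the table computed from $\bar z_t$, because $\log f$ and $\log\nu^f$ are Lipschitz in $\theta$.
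\end{proof}

\begin{proof}[Proof of Theorem \ref{sampled}]
(a) Use $\eps_n=\frac12(1+t)^{-1/(2n(n+1))}$. In \eqref{eta}, round the lengths down to multiples of $1/N_k$, and place the intervals, closed on the left and open on the right, consecutively from $k+\frac12$. For fixed $m$ we have $\lambda_m(k)\ge\Lambda_m(k)\ge c(1+k)^{-3/4}$. So for large $k$, rounding shortens $I_{k,m}$ by a factor of at most two. No interval is lengthened, and the proof of Lemma \ref{block} is unaffected. The total variation of $\eta$ on $[k,k+1]$ is $O(k)$. Lemma \ref{fluct} and Theorem \ref{online} give $\widehat E_\ell=O(\eps_n(t_\ell))$ almost surely. Since $t_\ell\asymp\ell^{1/9}$, the claim follows.

(b) Define $\omega$ from the piecewise constant schedule in Lemma \ref{fluct}. It is deterministic and nonincreasing. By hypothesis, some approximate solution on a nondegenerate MDP has $E_t=O(t^{-b'})$ with $b'\in(0,1)$. As in \eqref{omega}, $\omega_t=O(t^{-b'})$.

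Take $n>1/b'$ and the pair $\xi=(n,1)$ of $\Lk_n$. Almost surely on the event $\widehat E_\ell\to0$, Lemmas \ref{moments}(i) and \ref{fluct} give $\sum_\ell h_\ell\one_{\{\xi_\ell=\xi\}}<\infty$. The transitions of the lock are deterministic and $Q_0=0$, so induction in \eqref{alg} shows that $D_\ell=Q^*-Q_\ell$ is nonnegative and that
\[
D_{\ell+1}(\xi)\ge\big(1-\alpha h_\ell\one_{\{\xi_\ell=\xi\}}\big)D_\ell(\xi).
\]
Since $\alpha h_\ell\le\frac12$ and $D_0(\xi)>0$, the sequence $D_\ell(\xi)$ stays bounded away from zero. This is incompatible with $\widehat E_\ell\to0$, so that event has probability zero.
\end{proof}

\end{document}
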